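\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theo}{\sc Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{An Exact Follow-up Threshold for Distribution-Free\\ Subgroup Analysis of Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survival studies often pool subpopulations on which the covariates act differently, and they usually end long before every subject has failed. We determine how much follow-up is needed to discover such subgroups under heterogeneous accelerated failure time (AFT) models, when every subgroup has its own unknown error distribution and membership depends on the covariates in an arbitrary way. The answer is one number for each error distribution $F$: the time $t_*(F)$ at which $F$ ceases to be an exponential polynomial. If a positive fraction of each subgroup is followed beyond this time, a minimum distance estimator finds the number of subgroups and estimates their effects at the minimax rate. For balanced subgroups this is the parametric rate. The dimension may grow and some records may be corrupted. If follow-up stops short of this time, populations with different numbers of subgroups and no effect in common can generate identically distributed data. For Weibull, log-normal, log-logistic and log-$t$ failure times the threshold is $-\infty$, so any fixed follow-up suffices, however short. For Laplace errors it is the median. We also give an asymptotically normal estimator of the effects. These results hold although the error distributions themselves need not be identified.
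\end{abstract}

\section{Introduction}

Failure times are often collected from populations that hide several subgroups. Higher income may delay default for one kind of borrower and do nothing for another. A biomarker may be protective in one disease subtype and harmful in a second. The subgroups are not labelled, they may differ in baseline risk as well as in covariate effects, and the study ends while many subjects are still at risk. The analyst therefore needs to know whether the early failures reveal how many subgroups there are and what their effects are.

Two classes of methods address this question. The first uses mixture models, and its estimation theory restricts the errors, the membership mechanism, or both. With normal errors, Hennig (2000) studied identifiability under arbitrary assignment, Huang and Yao (2012) allowed smooth membership probabilities, and Shen and He (2015) treated logistic ones. Hunter and Young (2012) and Ma et al.\ (2021) left the errors unspecified but kept the membership probabilities constant. The latter obtained root-$n$ normality for a common compactly supported error shape. Kitamura and Laage (2018) proved identification with unrestricted membership probabilities for two components. Oh, Lachos and Seo (2026) proved consistency for a known number of components, logistic membership and normal scale mixture errors. All of these results concern complete data.

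The second class uses fusion penalties (Ma and Huang, 2017). Its attraction is that the number of subgroups, the partition and the error distribution are all left unspecified. Yan, Yin and Zhao (2021) carried it over to censored AFT models. Xu, Li and Zheng (2026), whose paper is our starting point, allowed heavy tails and growing dimension under a finite follow-up period. Their theorem states that the oracle estimator, which knows the partition, is one of the local minimizers of a penalized criterion. It does not say which one. It thus leaves open whether the subgroups can be learned from the censored data at all.

We answer this question in a model with subgroup-specific errors and continuous covariates. Our work differs from that of Xu et al.\ (2026) in three respects: (a) the guarantees concern a statistic defined from the data alone; (b) each subgroup has its own error distribution, with no condition on moments, centering or smoothness; and (c) the length of follow-up enters through a condition that we show to be sharp.

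We make four contributions. First, we locate the follow-up threshold and show that identification can fail below it. Second, above the threshold we prove that the subgroup effects are Lipschitz functions of the observable distribution, uniformly over all competing partitions and error distributions. Third, we deduce consistency for the number of subgroups and the minimax rate for their effects. Fourth, we recover the covariate profile of each subgroup and construct an asymptotically normal estimator.

The main obstacle is that censoring hides the characteristic and moment generating functions on which complete-data arguments, such as those of Kitamura and Laage (2018), rely. We work instead inside one bounded time window, where an alternating sum over several subjects eliminates every unknown function of a competing model. For two subjects this is the exchange behind rank tests such as that of Gehan (1965), and it resembles the cross-relation used in blind deconvolution (Xu, Liu, Tong and Kailath, 1995). We also need a functional equation result in the tradition of Levi-Civita (1913), Ghurye and Olkin (1962) and Almira and Shulman (2017). Our version is local and has arbitrary variable coefficients. Minimum distance estimation and its robustness go back to Wolfowitz (1957) and Donoho and Liu (1988).

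Section 2 describes the model and the criterion, and Section 3 the procedure. Section 4 states the results and Section 5 discusses their limits. The Supplementary Material contains the proofs.

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\mu(g)=\int g\,d\mu$, and $\partial=d/dt$. We write $a_n\ll b_n$ if $a_n/b_n\to0$. An \emph{exponential polynomial} is a finite, possibly empty, sum of terms $ct^je^{st}$ with $c,s\in\mathbb{C}$ and integers $j\ge0$. A function or Schwartz distribution is an exponential polynomial on an open interval if and only if $Q(\partial)$ annihilates it there for some nonzero polynomial $Q$. A set is \emph{thin} if it is covered by countably many affine hyperplanes. The positive constants $c$ and $C$ may change from line to line.

\section{Model and Method}

\subsection{Heterogeneous AFT models}

Let $G_0,G_1,\dots,G_K$ be an unknown partition of $\{1,\dots,n\}$, with $K\ge1$ unknown. The failure times satisfy
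\begin{equation}\label{model}
Y_i:=\log T_i=z_i\T\rho_k+x_i\T\beta+\varepsilon_i,\qquad \varepsilon_i\sim F_k,\qquad i\in G_k,\quad 1\le k\le K,
\end{equation}
where $z_i\in\R^q$, $x_i\in\R^p$, and the errors are independent. Each $F_k$ is an unknown distribution function, not identically zero, which absorbs the intercept and may put mass at $+\infty$. The set $G_0$, possibly empty, consists of subjects who never fail. The model of Xu et al.\ (2026) has $F_1=\dots=F_K$ and $G_0=\emptyset$.

Write $u_i=(z_i,x_i)$, $\theta_k=(\rho_k,\beta)$ and $d=p+q$, where $p=0$ is allowed. The covariates and the partition are nonrandom, so membership may depend on the covariates in any way. The number $K$ and the functions $F_k$ are fixed, while $d$, the $u_i$, the $\theta_k$ and the partition may vary with $n$. We observe $u_i$, $Y_i^*=\min(Y_i,\log C_i)$ and $\Delta_i=I(T_i\le C_i)$, where $C_i$ is the censoring time. Only failures before a fixed log-time $\tau$, the end of follow-up, are used.

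For a distribution function $F$ define
\begin{equation}\label{tstar}
t_*(F)=\sup\{t:\ F\text{ is an exponential polynomial on }(-\infty,t)\},\qquad \sup\emptyset=-\infty .
\end{equation}
By analytic continuation, $F$ is a single exponential polynomial on $(-\infty,t_*(F))$. An exponential polynomial that is bounded on $\R$ is a trigonometric sum, so it vanishes if it tends to zero at $-\infty$. Hence $t_*(F)<\infty$, and $t_*(F)=-\infty$ whenever $F$ is real analytic. Some values follow.

\begin{center}
\begin{tabular}{ll}
\hline
Error distribution & $t_*(F)$\\
\hline
Normal, logistic, extreme value, log-gamma, $t$, their finite mixtures & $-\infty$\\
Any law whose left tail has no exponential bound & $-\infty$\\
Any law whose support is bounded below & left endpoint\\
Huber's least favourable law & lower knot\\
Laplace & median\\
\hline
\end{tabular}
\end{center}

\subsection{Our Method}

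Fix an integer $\bar K$ and constants $R,b>0$. A \emph{candidate} with $1\le L\le\bar K$ subgroups consists of distribution functions $F_l'$, finite nonnegative measures $\mu_l'$ on $\R^d$, and vectors $\theta_l'=(\rho_l',\beta')$, for $1\le l\le L$. The vectors must have norms at most $R$ and mutual distances at least $b$. The candidate defines
\begin{equation}\label{field}
H'(B,t)=\sum_{l=1}^L\int_B F_l'(t-u\T\theta_l')\,\mu_l'(du).
\end{equation}
Let $H$ be the same expression formed from $F_k$, $\theta_k$ and $\mu_k=n^{-1}\sum_{i\in G_k}\delta_{u_i}$. Thus $H(B,t)$ is the expected fraction of subjects who have covariates in $B$ and fail by log-time $t$. Its inverse probability weighted estimator is
\[
\widehat H(B,t)=\frac1n\sum_{i=1}^n\frac{\Delta_i}{\widehat S(Y_i^*-)}\,I(u_i\in B,\ Y_i^*\le t),
\]
where $\widehat S$ is the Kaplan--Meier estimator of $S(t)=\PP(\log C_i>t)$. We fit candidates to $\widehat H$ in the norm
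\[
\|E\|_*=\sup\{|E(B,t)|:\ B\text{ a closed half-space},\ t<\tau\}.
\]
This criterion compares distributions. Unlike a sum of residual losses, it does not reward moving a subject to the subgroup that happens to fit that subject's own error.

\section{Algorithm}

The procedure has one tuning sequence $\lambda_n$.

\smallskip
\noindent\textbf{Step 1.} For each $L\le\bar K$, let $D_L$ be the infimum of $\|\widehat H-H'\|_*$ over candidates with $\mu_l'=n^{-1}\sum_{i\in G_l'}\delta_{u_i}$, where $G_1',\dots,G_L'$ are disjoint sets of subjects.

\smallskip
\noindent\textbf{Step 2.} Let $\widehat K$ be the smallest $L$ with $D_L\le\lambda_n$, or $\bar K$ if there is none.

\smallskip
\noindent\textbf{Step 3.} Choose such a candidate whose distance is at most $D_{\widehat K}+1/n$. Report its vectors $\widehat\theta_k=(\widehat\rho_k,\widehat\beta)$ and its sets $\widehat G_k$.

\smallskip
For inference on a linear combination $a\T\theta_k$, run Steps 1--3 on the first half of the sample and add a correction. It follows the idea of linear estimation under a worst-case bias constraint (Donoho, 1994). For a bounded measurable $h(u,y)$ vanishing for $y\ge\tau$, put $H'[h]=\sum_l\iint h(u,u\T\theta_l'+\epsilon)\,F_l'(d\epsilon)\,\mu_l'(du)$.

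\smallskip
\noindent\textbf{Step 4.} Let $\mathcal N$ consist of all candidates with $\widehat K$ subgroups and arbitrary measures $\mu_l'$ such that $\|\widehat H-H'\|_*\le n^{-2/5}$. For each, let $\theta'_{(k)}$ be its vector nearest to $\widehat\theta_k$. Among the pairs $(c,h)$, $c\in\R$, satisfying
\begin{equation}\label{bias}
\bigl|a\T\theta'_{(k)}-c-H'[h]\bigr|\le n^{-3/4}\quad\text{throughout }\mathcal N,
\end{equation}
choose $(\widehat c,\widehat h)$ with $\sup|\widehat h|$ within $1$ of the infimum. If there is no such pair, take $(a\T\widehat\theta_k,0)$. Using only the $n_2$ subjects of the second half, report
\[
\widetilde\vartheta=\widehat c+\frac1{n_2}\sum_i\frac{\Delta_i\,\widehat h(u_i,Y_i^*)}{\widehat S(Y_i^*-)} .
\]

\section{Theoretical results}

Write $\kappa_k=\mu_k(\R^d)=|G_k|/n$ and $\nu_k=\mu_k/\kappa_k$. Let $G_{\min}$ and $G_{\max}$ be the smallest and largest of $|G_1|,\dots,|G_K|$.

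\begin{condition}\label{c1}
For each $k$, with suprema over unit vectors $a$ and real $s$,
\[
\lim_{M\to\infty}\limsup_{n}\sup_a\nu_k\{|a\T u|>M\}=0,\qquad
\lim_{h\downarrow0}\limsup_n\sup_{a,s}\nu_k\{|a\T u-s|\le h\}=0 .
\]
\end{condition}

\begin{condition}\label{c2}
There is a constant $c_1>0$ such that $\nu_k\{u:\ u\T\theta_k+t_*(F_k)\le\tau-c_1\}\ge c_1$ for each $k$.
\end{condition}

\begin{condition}\label{c3}
$K\le\bar K$, $\|\theta_k\|\le R$, and $\|\theta_k-\theta_j\|\ge b$ for $k\ne j$.
\end{condition}

\begin{condition}\label{c4}
Either there is no censoring and $\tau=\infty$, or the $C_i$ are i.i.d.\ and independent of the failure times, with $\PP(\log C_i\ge\tau)\ge c_2$ and $n^{-1}\sum_i\PP(Y_i\ge\tau)\ge c_2$ for a constant $c_2>0$.
\end{condition}

Condition \ref{c1} says that the covariates of a subgroup neither escape to infinity nor concentrate near a hyperplane. If the whole sample has this property, so does every subset containing a fixed fraction of it, however that subset is chosen. Gaussian samples have it in probability when $d=o(n)$. Condition \ref{c2} is the follow-up requirement. It is automatic when every $t_*(F_k)=-\infty$. It is also automatic for complete data, where our results therefore hold for all error distributions. Condition \ref{c4} keeps the weights and their estimates bounded.

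Our main result is deterministic.

\begin{theo}\label{t1}
Under Conditions \ref{c1}--\ref{c3} there is a constant $C$ such that, for all large $n$, every candidate satisfies
\[
\min_{l}\|\theta_l'-\theta_k\|\le\frac{C}{\kappa_k}\,\|H'-H\|_*,\qquad k=1,\dots,K .
\]
The same holds when the $\mu_k$ are any finite nonzero measures satisfying these conditions.
\end{theo}

The constant is uniform over the error distributions and memberships of the candidate, and it does not grow with the dimension. Exponential polynomials enter the proof through the following fact.

\begin{prop}\label{p1}
Let $\ell_a$, $a\in\mathcal A$, be finitely many affine functions on $\R^N$ with distinct linear parts. Let $V_a$ be finite-dimensional spaces of Schwartz distributions on $\R$, and let $J$ be an open interval. There is a thin set $Z$ with the following property. If $v\notin Z$, $g_a\in V_a$ and
\begin{equation}\label{fe}
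\sum_a g_a(t-\ell_a(v))=0\quad\text{on }J,
\end{equation}
then every term of this sum is an exponential polynomial on $J$.
\end{prop}

We now allow an adversary, who sees the whole sample, to replace up to $m$ records $(u_i,Y_i^*,\Delta_i)$. Put $\xi_n=\sqrt{d/n}+m/n$.

\begin{theo}\label{t2}
Suppose Conditions \ref{c1}--\ref{c4} hold and $\xi_n\ll\lambda_n\ll G_{\min}/n$. Then $\PP(\widehat K=K)\to1$ and, after relabelling,
\[
\|\widehat\rho_k-\rho_k\|=O_p\Bigl(\frac{\sqrt{nd}+m}{|G_k|}\Bigr),\qquad
\|\widehat\beta-\beta\|=O_p\Bigl(\frac{\sqrt{nd}+m}{G_{\max}}\Bigr).
\]
\end{theo}

For subgroups of size proportional to $n$ and $m=0$, the rate is $\sqrt{d/n}$. This is the rate of least squares with known labels, normal errors and no censoring. For $m=0$ and any subgroup sizes, the rate is smaller than the term $n^{1/2+r}\sqrt{Kq+p}/G_{\min}$, $r>0$, in the bound that Xu et al.\ (2026) give for the oracle.

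The next theorem shows that the threshold in Condition \ref{c2} cannot be lowered for any $F$.

\begin{theo}\label{t3}
Let $t_*(F)>-\infty$, and let follow-up end at $\tau$, so that $\log C_i\le\tau$. Suppose that $\|u_i\|\le M$ and $u_i\T\theta+t_*(F)\ge\tau+c$ for all $i$, with $c>0$. Then there is an integer $r\ge1$ such that, for every unit vector $a$ and every small $\delta>0$, the observed data have the same distribution in two populations of the following form:
\begin{enumerate}
\item[(i)] $r+1$ subgroups with effects $\theta+j\delta a$, $j=0,2,\dots,2r$;
\item[(ii)] $r$ subgroups with effects $\theta+j\delta a$, $j=1,3,\dots,2r-1$.
\end{enumerate}
In both, all errors have distribution $F$, and the labels are drawn independently with probabilities that depend smoothly on $u_i$ and are bounded away from zero.
\end{theo}

Taking $a$ in the $z$ coordinates keeps $\beta$ common. Below the threshold, then, no procedure is consistent over all partitions, either for $K$ or for the effects, even if $F$ is known.

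\begin{remark}\rm
For Laplace errors, $F(t)=e^t/2$ on $t\le0$. Let $d=1$ and $\pi(u)=e^{\delta u}/(1+e^{\delta u})$. As long as all three arguments are negative,
\[
F(t-u\theta)=\pi(u)F\{t-u(\theta+\delta)\}+\{1-\pi(u)\}F\{t-u(\theta-\delta)\}.
\]
Before the median, a homogeneous population is thus indistinguishable from two subgroups with ordinary logistic membership.
\end{remark}

\begin{remark}\rm
Even above the threshold the $F_k$ need not be identified. Take two subgroups with $t$ errors, bounded covariates, $\tau<\infty$, and membership probabilities proportional to $e^{u\T\theta_k}$. For small $\epsilon$, replacing $(F_1,F_2)$ by $(F_1+\epsilon e^t,F_2-\epsilon e^t)$ on the relevant half-line leaves the distribution of the data unchanged. Theorem \ref{t2} therefore cannot be proved by first estimating the error distributions.
\end{remark}

A standard lower bound argument shows that the rate of Theorem \ref{t2} is optimal already for complete normal data.

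\begin{prop}\label{p2}
Let $K=2$, $p=0$, $\theta_1=0$ and $F_1=F_2=N(0,1)$, with no censoring. Draw $u_i\sim N(0,I_d)$, and put each subject in $G_2$ independently with probability $\kappa\le1/2$. There is a universal $c>0$ such that, for every estimator, some $\theta_2$ with $1/8\le\|\theta_2\|\le3/8$ and some adversary replacing at most $m$ records give
\[
\PP\Bigl\{\|\widehat\theta_2-\theta_2\|\ge c\min\Bigl(1,\frac{\sqrt{nd}+m}{n\kappa}\Bigr)\Bigr\}\ge\frac13 .
\]
\end{prop}

One observation cannot determine a subject's label when the subgroup distributions overlap. The covariate profile of each subgroup can nevertheless be recovered.

\begin{prop}\label{p3}
In Theorem \ref{t2}, suppose that $m=0$, $G_{\min}\ge cn$, and the empirical distribution of all the $u_i$ satisfies Condition \ref{c1}. Suppose also that $\tau=\infty$ or that every $t_*(F_k)=-\infty$. Then the empirical covariate distribution $\widehat\nu_k$ of $\widehat G_k$ satisfies $\sup_B|\widehat\nu_k(B)-\nu_k(B)|\to0$ in probability, the supremum being over half-spaces.
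\end{prop}

For inference, let the pairs of covariates and labels be i.i.d.\ from a fixed distribution, and let $d$, the $\theta_k$ and $S$ be fixed. Censoring is independent of these pairs. Now put $\mu_k(B)=\PP(u_i\in B,\ i\in G_k)$. No form or smoothness is assumed for the membership probabilities.

\begin{theo}\label{t4}
In this setting, suppose Conditions \ref{c1}, \ref{c3} and \ref{c4} hold, $m=0$ and $n^{-1/2}\ll\lambda_n\ll1$. Suppose the $\mu_k$ have a common support, containing a point $u^*$ with $u^{*\top}\theta_k+t_*(F_k)<\tau$ for all $k$. Let $\widehat\sigma^2$ be the plug-in variance defined after \eqref{infl}. Then $\widehat\sigma=O_p(1)$. Moreover, the bounded Lipschitz distance between $N(0,\widehat\sigma^2)$ and the conditional distribution of $\sqrt{n_2}\,(\widetilde\vartheta-a\T\theta_k)$, given the first half of the sample, tends to zero in probability.
\end{theo}

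\section{Discussions}

Subgroup analysis of censored data needs neither a model for the errors nor a model for membership. It needs follow-up past the point where each error distribution stops being an exponential polynomial. Beyond that point, censoring and the unknown nuisance functions do not affect the rate.

The results have limits. The covariates must be continuous. Discrete ones can be handled by stratifying, but the effect of a binary treatment is not covered. The separation $b$ and the bound $\bar K$ are fixed. The constant in Theorem \ref{t1} comes from a compactness argument and can be large when follow-up is short. We do not claim that the estimator of Step 4 is efficient. Finally, Step 1 is a nonconvex optimization problem, and we have neither a polynomial-time algorithm for it nor a numerical study.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
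\item Almira, J. M. and Shulman, E. V. (2017). On certain generalizations of the Levi-Civita and Wilson functional equations. \emph{Aequationes Math.} 91. arXiv:1612.03756.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
\item Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. \emph{Biometrika} 52, 203--223.
\item Ghurye, S. G. and Olkin, I. (1962). A characterization of the multivariate normal distribution. \emph{Ann. Math. Statist.} 33, 533--541.
\item Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1501--1555.
\item Helgason, S. (1999). \emph{The Radon Transform}, 2nd ed. Birkh\"auser.
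\item Hennig, C. (2000). Identifiability of models for clusterwise linear regression. \emph{J. Classification} 17, 273--296.
\item Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. \emph{J. Amer. Statist. Assoc.} 107, 711--724.
\item Hunter, D. R. and Young, D. S. (2012). Semiparametric mixtures of regressions. \emph{J. Nonparametr. Stat.} 24, 19--38.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Levi-Civita, T. (1913). Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. \emph{Atti Accad. Naz. Lincei Rend.} 22, 181--183.
\item Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} 112, 410--423.
\item Ma, Y., Wang, S., Xu, L. and Yao, W. (2021). Semiparametric mixture regression with unspecified error distributions. \emph{TEST} 30. arXiv:1811.01117.
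\item Oh, S., Lachos, V. H. and Seo, B. (2026). Semiparametric robust mixture of experts based on nonparametric maximum likelihood. arXiv:2608.04561.
\item Shen, J. and He, X. (2015). Inference for subgroup analysis with a structured logistic-normal mixture model. \emph{J. Amer. Statist. Assoc.} 110, 303--312.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wolfowitz, J. (1957). The minimum distance method. \emph{Ann. Math. Statist.} 28, 75--88.
\item Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43, 2982--2993.
\item Xu, Z., Li, D. and Zheng, Z. (2026). Robust subgroup analysis for heterogeneous censored data. \emph{Stat}, doi:10.1002/sta4.70158. arXiv:2607.11389.
\item Yan, X., Yin, G. and Zhao, X. (2021). Subgroup analysis in censored linear regression. \emph{Statist. Sinica} 31, 1027--1054.
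\end{list}}

\newpage
\begin{center}{\bf\Large Supplementary Material}\end{center}

Appendix A treats the functional equation, Appendix B the upper bounds, Appendix C the two impossibility results, and Appendix D profiles and inference.

\section*{Appendix A: Proof of Proposition 1}

Let $U_a(v)\subset V_a$ be the space of $a$th components of all solutions of \eqref{fe} at $v$. Let $O$ be an open ball with rational centre and radius. The subspaces $W\subset V_a$ for which $\{v\in O:U_a(v)\not\subset W\}$ is thin are closed under finite intersection. So there is a smallest one, $W_a(O)$. Let $Z$ be the union of the thin sets $\{v\in O:U_a(v)\not\subset W_a(O)\}$ over all $a$ and $O$. Then $Z$ is thin.

Fix $v\notin Z$ and rational balls $O_1\supset O_2\supset\cdots$ that contain $v$ and shrink to it. The spaces $W_a(O_j)$ decrease, so they equal a fixed space $W_a\supset U_a(v)$ for large $j$. Let $g_{a,1},\dots,g_{a,n_a}$ be a basis of $W_a$, and put $M=\sum_an_a$, which we may assume positive. It suffices to show that each $G_{a,i}=g_{a,i}(\cdot-\ell_a(v))$ is an exponential polynomial on $J$.

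\smallskip\noindent\textbf{Step 1.} For large $j$, we choose points $v_1,\dots,v_M\in O_j\setminus Z$ and a solution of \eqref{fe} at each. We allot $n_a$ of the points to the index $a$, and require that
\begin{enumerate}
\item[(i)] the $a$th components of the solutions allotted to $a$ form a basis of $W_a$;
\item[(ii)] the sums $\sum_{r}\ell_{a_r}(v_r)$ are distinct for distinct $(a_1,\dots,a_M)\in\mathcal A^M$.
\end{enumerate}
This can be done one point at a time. Keeping the partial sums in (ii) distinct excludes finitely many hyperplanes. By minimality of $W_a(O_j)$, the points of $O_j$ at which $U_a$ is not contained in a given proper subspace of $W_a$ form a set that is not thin. An admissible point therefore exists at each stage.

\smallskip\noindent\textbf{Step 2.} Since $v_r\notin Z$, the $a$th component of the $r$th solution lies in $W_a$ for every $a$. That solution can thus be written
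\[
\sum_{a,i}c_{r,a,i}\,\delta_{\ell_a(v_r)-\ell_a(v)}*G_{a,i}=0\quad\text{on }J .
\]
These equations form an $M\times M$ system over the commutative ring of finitely supported signed measures under convolution. Its determinant $\varpi_j$ has at most $M!$ atoms, all tending to $0$ as $j\to\infty$. A term of the determinant that sends row $r$ to column block $a_r$ is located at $\sum_r\ell_{a_r}(v_r)-\sum_an_a\ell_a(v)$. By (ii), different assignments of rows to blocks give different locations. By (i), the allotment of Step 1 contributes a product of nonzero block determinants. Hence $\varpi_j\ne0$. Multiplying the system by its adjugate gives $\varpi_j*G_{a,i}=0$ on intervals that exhaust $J$ as $j\to\infty$.

\smallskip\noindent\textbf{Step 3.} Pass to a subsequence along which $\varpi_j$ has a fixed number of atoms $y_0,\dots,y_s$. In terms of divided differences, $\varpi_j(f)=\sum_{r=0}^sb_{j,r}\,f[y_0,\dots,y_r]$. Rescale so that $\max_r|b_{j,r}|=1$, and pass to a subsequence with $b_{j,r}\to b_r$. For smooth $f$ we have $f[y_0,\dots,y_r]\to f^{(r)}(0)/r!$. Apply this to $f(y)=\langle G_{a,i}(\cdot-y),\psi\rangle$ with $\psi\in C_c^\infty(J)$. We obtain $\sum_rb_r(-\partial)^rG_{a,i}/r!=0$ on $J$, and the $b_r$ are not all zero. \qed

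\section*{Appendix B: Proofs of Theorems 1 and 2}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}

Write $\langle\phi,H\rangle=\iint\phi(u,t)\,H(du,t)\,dt$. If the covariates lie in $\R^D$ and $\phi$ is smooth and supported in a fixed compact subset of $\R^D\times(-\infty,\tau)$, then
\begin{equation}\label{radon}
|\langle\phi,H-H'\rangle|\le C\sup_t\|\phi(\cdot,t)\|_{C^{D+1}}\,\|H-H'\|_* .
\end{equation}
Indeed, for odd $D$ and $f\in C_c^\infty(\R^D)$, Radon's inversion formula (Helgason, 1999, Chapter I) states that $f(u)=c_D\int_{\|a\|=1}h_a(a\T u)\,da$. Here $h_a(s)$ is the $(D-1)$th derivative in $s$ of the integral of $f$ over $\{a\T u=s\}$. Writing $h_a(a\T u)=\int h_a'(s)I(a\T u\ge s)\,ds$ gives \eqref{radon}. For even $D$, append a zero coordinate to $u$ and multiply $f$ by a bump function in that coordinate.

\medskip
\noindent{\bf Proof of Theorem \ref{t1}.} Suppose the theorem fails. After relabelling and passing to a subsequence of $n$, there are candidates with a fixed $L$ such that
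\begin{equation}\label{contra}
\delta:=\|\theta_1'-\theta_1\|=\min_l\|\theta_l'-\theta_1\|>0,\qquad \eta:=\|H'-H\|_*=o(\kappa_1\delta).
\end{equation}
Adding $(\delta/n)\mu_1$ to every $\mu_l'$ changes $\eta$ by at most $L\kappa_1\delta/n$. So we may assume that $\mu_l'\ge(\delta/n)\mu_1$.

\smallskip\noindent\textbf{Step 1. Reduction to fixed dimension.} Project the covariates orthogonally on the span of all the $\theta_k$ and $\theta_l'$, and identify this span with $\R^D$, where $D\le2\bar K$. This preserves Conditions \ref{c1}--\ref{c3} and does not increase $\eta$. Along a subsequence, $D$ is constant and
\[
\theta_k\to\bar\theta_k,\qquad \theta_l'\to\bar\theta_l',\qquad (\theta_1'-\theta_1)/\delta\to\bar a,\qquad \nu_1\to\nu\ \text{weakly}.
\]
The $\bar\theta_k$ are distinct, and so are the $\bar\theta_l'$. By Condition \ref{c1} and the portmanteau theorem, $\nu$ is a probability measure that gives no mass to any hyperplane. By Condition \ref{c2}, its support contains a point $u^*$ with $u^{*\top}\bar\theta_1+t_*(F_1)<\tau$.

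\smallskip\noindent\textbf{Step 2. A time window.} Put $y_k=u^{*\top}\bar\theta_k$ and $\cK=\{k:y_k+t_*(F_k)<\tau\}$, so that $1\in\cK$. For $k\in\cK$, the function $F_k(\cdot-y_k)$ is not an exponential polynomial on $(-\infty,\tau)$. By analytic continuation, there is a bounded open interval $J_0$ with $\sup J_0<\tau$ on which none of these functions is one. Choose $\gamma>0$ with $\sup J_0+2\gamma<\tau$, and let $J=J_0+(-\gamma,\gamma)$. Let $Q$ be a nonzero real polynomial such that $Q(\partial)F_k=0$ on $(-\infty,t_*(F_k))$ for all $k\notin\cK$. Put $f_k=Q(\partial)F_k$, as a Schwartz distribution. Whenever $|x-y_k|\le\gamma$:
\begin{enumerate}
\item[(a)] if $k\notin\cK$, then $f_k(\cdot-x)=0$ on $J$;
\item[(b)] if $k\in\cK$, then no nontrivial linear combination of $f_k(\cdot-x)$ and $\partial f_k(\cdot-x)$ is an exponential polynomial on $J$.
\end{enumerate}
For (b), such a combination would give $F_k$ a nontrivial differential equation with constant coefficients on $J-x\supset J_0-y_k$.

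\smallskip\noindent\textbf{Step 3. Generic covariate values.} Let $O$ be the open ball of radius $\gamma/\{(L+1)R\}$ about $u^*$. For a tuple of variables $\bu=(u_0,\dots,u_L)\in O^{L+1}$ and a permutation $\sigma$ of $\{0,\dots,L\}$, define
\[
s_\sigma=\sum_{l=1}^L(u_{\sigma(l)}-u^*)\T\theta_l',\qquad x_{k,\sigma}=u_{\sigma(0)}\T\theta_k+s_\sigma .
\]
Let $\bar x_{k,\sigma}$ be the same affine function of $\bu$ formed with the limiting vectors. Then $|s_\sigma|<\gamma$ and $|\bar x_{k,\sigma}-y_k|<\gamma$. Write $\sigma^l=\sigma\circ(0\ l)$.

The linear part of $\bar x_{k,\sigma}$ is an arrangement of the multiset $\{\bar\theta_k,\bar\theta_1',\dots,\bar\theta_L'\}$, so it determines $k$. It also determines $\sigma$, unless $\bar\theta_k=\bar\theta_l'$ for some $l$. In that case $\bar x_{k,\sigma}=\bar x_{k,\sigma^l}$, and no third index has the same linear part. We then call $(k,\sigma)$ and $(k,\sigma^l)$ \emph{twins}. Note that
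\begin{equation}\label{twin}
x_{k,\sigma}-x_{k,\sigma^l}=(u_{\sigma(l)}-u_{\sigma(0)})\T(\theta_l'-\theta_k).
\end{equation}

Apply Proposition \ref{p1} to the distinct functions $\bar x_{k,\sigma}$ with $k\in\cK$, and the spaces spanned by $f_k$ and $\partial f_k$. By (b), for $\bv\in O^{L+1}$ outside a thin set, the distributions
\begin{equation}\label{indep}
f_k(\cdot-\bar x_{k,\sigma}(\bv)),\qquad \partial f_k(\cdot-\bar x_{k,\sigma}(\bv)),\qquad k\in\cK,
\end{equation}
with twins counted once, are linearly independent on $J$. By Fubini's theorem, $\nu^{\otimes(L+1)}$ gives no mass to thin sets. We can therefore fix such a $\bv$ with every $v_j$ in the support of $\nu$, and with the numbers $\bar a\T v_j$ distinct.

\smallskip\noindent\textbf{Step 4. Test functions.} Regard $\omega=(\bu,(\theta_k),(\theta_l'))$ as a free parameter near $\bar\omega=(\bv,(\bar\theta_k),(\bar\theta_l'))$. For $\psi=Q(-\partial)\widetilde\psi$ with $\widetilde\psi\in C_c^\infty(J)$, let
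\[
A_{k,\sigma}=\int\psi(t)F_k(t-x_{k,\sigma})\,dt=\langle f_k(\cdot-x_{k,\sigma}),\widetilde\psi\rangle .
\]
By (a), $A_{k,\sigma}=0$ for $k\notin\cK$. For $k\in\cK$, consider the following linear functionals of $\widetilde\psi$. For an index without a twin, take $A_{k,\sigma}$. For a pair of twins, in either order, take $A_{k,\sigma^l}$ and the divided difference $(A_{k,\sigma}-A_{k,\sigma^l})/(x_{k,\sigma}-x_{k,\sigma^l})$. The latter is read as a derivative when the two points coincide.

These functionals are smooth in $\omega$. At $\bar\omega$ they are, up to sign, distinct members of the family \eqref{indep}. Hence they restrict to a basis of the dual of some finite-dimensional subspace of $C_c^\infty(J)$, at $\bar\omega$ and so near $\bar\omega$. By Cramer's rule, any prescribed values are attained by a $\widetilde\psi$ in this subspace that is smooth in $\omega$. Thus, for each $(k,\sigma)$ with $k\in\cK$, we obtain smooth families $\psi_\omega$ of the following types, where every $A$ not mentioned is exactly zero:
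\begin{enumerate}
\item[(I)] $A_{k,\sigma}=1$, if $(k,\sigma)$ has no twin;
\item[(II)] $A_{k,\sigma}=x_{k,\sigma}-x_{k,\sigma^l}$, if its twin is $(k,\sigma^l)$;
\item[(III)] $A_{k,\sigma}=A_{k,\sigma^l}=1$, if its twin is $(k,\sigma^l)$.
\end{enumerate}
There are finitely many families, so all are defined on one compact neighbourhood of $\bar\omega$.

\smallskip\noindent\textbf{Step 5. Elimination of the candidate.} Choose smooth functions $\chi_j\ge0$ with $\chi_j(v_j)>0$, supported in small balls about the $v_j$. Take the balls so small that, for large $n$, $\omega$ stays in the neighbourhood of Step 4, and $\bar a\T(u_i-u_j)$ is bounded away from zero on them for $i\ne j$. Put
\[
\chi(\bu)=\prod_{j=0}^L\chi_j(u_j),\qquad w_\sigma=\prod_{l=1}^L\mu_l'(\chi_{\sigma(l)}),\qquad w=\max_\sigma w_\sigma .
\]
For a smooth function $g(\bu)$ and one of the families $\psi_\omega$, define
\begin{equation}\label{phi}
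\phi(u,t)=\sum_\sigma\sgn(\sigma)\int\Bigl[g(\bu)\chi(\bu)\,\psi_\omega(t+s_\sigma)\Bigr]_{u_{\sigma(0)}=u}\ \prod_{l=1}^L\mu_l'(du_{\sigma(l)}).
\end{equation}

We claim that $\langle\phi,H'\rangle=0$. The contribution of the permutation $\sigma$ and the $j$th candidate subgroup is
\[
\sgn(\sigma)\int g\chi\int\psi_\omega(t)\,F_j'(t-u_{\sigma(0)}\T\theta_j'-s_\sigma)\,dt\ \mu_j'(du_{\sigma(0)})\prod_l\mu_l'(du_{\sigma(l)}).
\]
Replacing $\sigma$ by $\sigma^j$ changes neither the product measure nor $u_{\sigma(0)}\T\theta_j'+s_\sigma$, but it reverses the sign. The contributions cancel in pairs, which proves the claim.

The function $\phi$ is supported in a fixed compact subset of $\R^D\times(-\infty,\tau)$, because $\sup J+\gamma<\tau$. Its $u$-derivatives of order at most $D+1$ are bounded by $Cw\|g\|_{C^{D+1}}$. Since $\langle\phi,H\rangle=\langle\phi,H-H'\rangle$, inequality \eqref{radon} gives
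\begin{equation}\label{master}
\Bigl|\sum_{k,\sigma}\sgn(\sigma)\int g\chi\,A_{k,\sigma}\ \mu_k(du_{\sigma(0)})\prod_l\mu_l'(du_{\sigma(l)})\Bigr|=|\langle\phi,H\rangle|\le Cw\,\eta\,\|g\|_{C^{D+1}} .
\end{equation}
Here $C$ does not depend on $n$, the $\mu_l'$ or the $F_l'$.

\smallskip\noindent\textbf{Step 6. Conclusion.} Since $\nu(\chi_j)>0$, we have $\mu_1(\chi_j)\ge c\kappa_1$ for all $j$ and large $n$. In particular $w>0$. Take $g=1$ and a permutation $\sigma$ with $w_\sigma=w$.

If $\bar\theta_1'\ne\bar\theta_1$, then no $\bar\theta_l'$ equals $\bar\theta_1$, by \eqref{contra}. We use type (I) for $(1,\sigma)$, so that $A_{1,\sigma}=1\ge\delta/(2R)$. If $\bar\theta_1'=\bar\theta_1$, we use type (II). By \eqref{twin} and the choice of the balls, $A_{1,\sigma}$ then has constant sign and modulus at least $c\delta$ on the support of $\chi$.

In both cases only one term survives on the left of \eqref{master}, and its modulus is at least $c\delta\kappa_1w$. Hence $\kappa_1\delta\le C\eta$, which contradicts \eqref{contra}. \qed

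\medskip
\noindent{\bf Proof of Theorem \ref{t2}.} We first show that
\begin{equation}\label{ep}
\|\widehat H-H\|_*=O_p(\xi_n).
\end{equation}
With the true $S$ and unaltered records, $\widehat H(B,t)$ is an average of independent bounded variables and has mean $H(B,t)$. The sets $B\times(-\infty,t]$ have VC dimension $O(d)$. Symmetrization, chaining and the entropy bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6) bound the expected supremum of the deviation by $C\sqrt{d/n}$. Altering $m$ records adds $O(m/n)$.

It remains to control $\widehat S$ on $t<\tau$ when there is censoring. Put
\[
N_n(t)=\frac1n\sum_iI(Y_i^*\le t,\Delta_i=0),\qquad r_n(t)=\frac1n\sum_i\{I(Y_i^*>t)+I(Y_i^*=t,\Delta_i=0)\},
\]
and let $N$ and $r$ be their means for unaltered records. By the same bound, $N_n-N$ and $r_n-r$ are uniformly $O_p(n^{-1/2}+m/n)$. The function $r(t)=S(t-)\,n^{-1}\sum_i\PP(Y_i>t)$ is monotone and at least $c_2^2$, and $\Lambda=\int dN/r$ is the cumulative hazard of $\log C_i$. With $\widehat\Lambda=\int dN_n/r_n$, we have
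\[
\widehat\Lambda-\Lambda=\int\Bigl(\frac1{r_n}-\frac1r\Bigr)dN_n+\int\frac{d(N_n-N)}r,\qquad
\frac{\widehat S(t)}{S(t)}-1=-\int_{(-\infty,t]}\frac{\widehat S(s-)}{S(s)}\,d(\widehat\Lambda-\Lambda)(s).
\]
The second identity is Duhamel's equation (Gill and Johansen, 1990). The functions $1/r$ and $\widehat S(\cdot-)/S$ have uniformly bounded variation. Integration by parts therefore gives $\sup_{t<\tau}|\widehat S-S|=O_p(\xi_n)$. Since $S\ge c_2$ on $t<\tau$, this proves \eqref{ep}.

The true parameters, with the altered subjects deleted from the partition, form a candidate allowed in Step 1 and lie within $m/n$ of $H$. So $D_K=O_p(\xi_n)$, and $\widehat K\le K$ with probability tending to one.

Suppose that $L<K$, $D_L\le\lambda_n$ and $\|\widehat H-H\|_*\le\lambda_n$. Then some candidate with $L$ subgroups is within $3\lambda_n$ of $H$. By Theorem \ref{t1}, for large $n$ each $\theta_k$ is within $3Cn\lambda_n/G_{\min}<b/2$ of one of its $L$ vectors. This is impossible, since the $K$ vectors $\theta_k$ are $b$-separated. Hence $\PP(\widehat K=K)\to1$.

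On this event the fitted candidate is within $O_p(\xi_n)$ of $H$. Theorem \ref{t1} and separation give a labelling with $\|\widehat\theta_k-\theta_k\|=O_p(n\xi_n/|G_k|)$. The bound for $\widehat\beta$ follows by taking the largest subgroup. \qed

\section*{Appendix C: Proofs of Theorem 3 and Proposition 2}

\noindent{\bf Proof of Theorem \ref{t3}.} On $(-\infty,t_*(F))$, the function $F$ is annihilated by a real operator $\prod_j(\partial-s_j)$. Append one or two roots equal to zero, so that the number of roots is even, say $2r$. For real $h$, define real coefficients $c_j(h)$ by
\[
\prod_{j=1}^{2r}(1-e^{s_jh}X)=\sum_{j=0}^{2r}c_j(h)X^j .
\]
If $X$ is translation by $h$, then $1-e^{sh}X$ sends $t^ie^{st}$ to $\{t^i-(t-h)^i\}e^{st}$, which lowers the degree. Hence
\[
\sum_{j=0}^{2r}c_j(h)F(t-jh)=0
\]
whenever all the arguments are below $t_*(F)$. Because one root is zero, $\sum_jc_j(h)=0$. Because $c_j(0)=(-1)^j\binom{2r}{j}$, the coefficients alternate in sign and are bounded away from zero for small $h$. The numbers $\pi_j(h)=2|c_j(h)|/\sum_i|c_i(h)|$ therefore sum to one over even $j$, and also over odd $j$.

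Give subject $i$ the effect $\theta+j\delta a$ with probability $\pi_j(\delta a\T u_i)$, using even $j$ in the first population and odd $j$ in the second. If $2r\delta M<c$ and $t\le\tau$, then $t-u_i\T(\theta+j\delta a)<t_*(F)$ for every $j$. So $\PP(Y_i\le t)$ is the same in both populations for all $t\le\tau$. Since $\log C_i\le\tau$, the same is true of the distribution of $(Y_i^*,\Delta_i)$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{p2}.} Let $P_\theta$ be the distribution of one record when $\theta_2=\theta$. Restrict $\theta$ to a ball of radius $1/8$ whose centre has norm $1/4$. It suffices to treat the two terms of the rate separately.

Put $y=u\T\theta$, $y'=u\T\theta'$ and $M=\max(|y|,|y'|)$. The conditional density of the response is at least half the standard normal density. Hence
\[
\chi^2(P_\theta,P_{\theta'})\le2\kappa^2\,\EE\sum_{j\ge1}\frac{(y^j-y'^j)^2}{j!}\le2\kappa^2\,\EE\{(y-y')^2(1+M^2)e^{M^2}\}\le C\kappa^2\|\theta-\theta'\|^2 .
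\]
The last step uses the Cauchy--Schwarz inequality and $\|\theta\|,\|\theta'\|\le3/8$. A ball of radius $\varrho$ contains $16^d$ points at mutual distances at least $\varrho/16$. Take $\varrho=c\min\{1,\sqrt{d/n}/\kappa\}$ with $c$ small. The Kullback--Leibler divergences between the resulting samples are then at most $d\log2$. By Fano's inequality, the error is at least $\varrho/32$ with probability at least $1/2$ at one of these points.

For $m\ge1$, take $\|\theta-\theta'\|=\min\{1/8,m/(2n\kappa)\}$. The total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $\kappa\|\theta-\theta'\|/2$. So the two samples can be coupled to differ in at most $m/4$ records on average. With probability at least $3/4$, the adversary can turn the first sample into the second. Under one of the two parameters, the error is therefore at least $\|\theta-\theta'\|/2$ with probability at least $3/8$. \qed

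\section*{Appendix D: Proofs of Proposition 3 and Theorem 4}
\setcounter{equation}{0}\renewcommand{\theequation}{D.\arabic{equation}}

\noindent{\bf Proof of Proposition \ref{p3}.} By the proof of Theorem \ref{t2}, it suffices to consider a nonrandom sequence of candidates from Step 1 with $L=K$, $\|H'-H\|_*\to0$ and $\|\theta_k'-\theta_k\|\to0$. Let $B_n$ be any half-spaces. Project on the span of all the effect vectors and the normal of $B_n$. Along a subsequence, the dimension is constant and $\theta_k,\theta_k'\to\bar\theta_k$. Also, $\mu_k$ and $\mu_k'$ converge weakly to measures that give no mass to hyperplanes, and $F_k'$ converges almost everywhere to a monotone function $\bar F_k$ by Helly's theorem.

Let $\pi_k$ and $\pi_k'$ be the densities of the limiting measures with respect to the sum of all of them. By \eqref{radon}, $\langle\phi,H-H'\rangle\to0$ for every test function $\phi$. Hence, for almost every $u$,
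\[
\sum_k\{\pi_k(u)F_k-\pi_k'(u)\bar F_k\}(t-u\T\bar\theta_k)=0\quad\text{for almost all }t<\tau .
\]
By Proposition \ref{p1}, for almost every $u$ the function $\pi_k(u)F_k-\pi_k'(u)\bar F_k$ is an exponential polynomial on some left half-line, and on all of $\R$ if $\tau=\infty$. The pairs $(x,y)$ for which $xF_k-y\bar F_k$ has this property form a subspace of $\R^2$ that does not contain $(1,0)$. So $\pi_k=c_k\pi_k'$ almost everywhere for a constant $c_k$, and $c_k>0$ because $G_{\min}\ge cn$.

The normalized measures thus have the same weak limit. This limit gives no mass to hyperplanes, so the difference of their values on $B_n$ tends to zero. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t4}.} Take $k=1$. Condition \ref{c2} holds because $u^*$ is in the support of every $\mu_k$. Consider candidates with $K$ subgroups and small $\eta=\|H'-H\|_*$. By Theorem \ref{t1} they can be labelled so that $\|\theta_l'-\theta_l\|\le C\eta$ for all $l$. We show that for every $a$ there is a fixed $\phi_a\in C_c^\infty(\R^d\times(-\infty,\tau))$ such that, uniformly over these candidates,
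\begin{equation}\label{quad}
a\T(\theta_1'-\theta_1)=\langle\phi_a,H'-H\rangle+O(\eta^2).
\end{equation}

\smallskip\noindent\textbf{Step 1. The candidate measures.} Carry out Steps 2--5 of the proof of Theorem \ref{t1} in $\R^d$, with $L=K$, $\nu=\nu_1$ and $\bar\theta_l=\bar\theta_l'=\theta_l$. The vector $\bar a$ is not needed. Now $\cK=\{1,\dots,K\}$, the twin of $(l,\sigma)$ is $(l,\sigma^l)$, and $\mu_l(\chi_j)>0$ for all $l$ and $j$. We may assume $\mu_l'(\chi_j)>0$, by adding $\epsilon\mu_l$ to $\mu_l'$ and letting $\epsilon\downarrow0$ in \eqref{quad}. Let $P_{lj}$ and $P_{lj}'$ be the probability measures proportional to $\chi_j\mu_l$ and $\chi_j\mu_l'$.

Use type (III) in \eqref{master}, with $g$ a function of $u_{\sigma(l)}$ alone. This gives
\begin{equation}\label{zero}
\bigl|\mu_l(\chi_{\sigma(0)})\,w_\sigma\,P'_{l,\sigma(l)}(g)-\mu_l(\chi_{\sigma(l)})\,w_{\sigma^l}\,P_{l,\sigma(l)}(g)\bigr|\le Cw\,\eta\,\|g\|_{C^{d+1}} .
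\end{equation}
First take $g=1$. The transpositions $(0\ l)$ generate the symmetric group. Starting from a permutation with $w_\sigma=w$, we find that $w_\sigma\ge cw$ for every $\sigma$ once $\eta$ is small. It follows that $w_{\sigma^l}/w_\sigma=\mu_l(\chi_{\sigma(0)})/\mu_l(\chi_{\sigma(l)})+O(\eta)$. The products $w_\sigma^\circ=\prod_l\mu_l(\chi_{\sigma(l)})$ satisfy this relation without the error term. Returning to \eqref{zero} with general $g$, we conclude that
\begin{equation}\label{close}
w_\sigma/w_{\rm id}=w_\sigma^\circ/w_{\rm id}^\circ+O(\eta),\qquad |P_{lj}'(g)-P_{lj}(g)|\le C\eta\|g\|_{C^{d+1}}\quad\text{for all }\sigma,l,j.
\end{equation}

\smallskip\noindent\textbf{Step 2. The expansion.} Let $\phi$ be \eqref{phi} with $g=1$ and type (II) for $(1,{\rm id})$. Let $\phi^\circ$ be the same function with $\mu_l'=\mu_l$ and $\theta_l'=\theta_l$. Use \eqref{close} on one factor of the product measure at a time, together with the smoothness of $\psi_\omega$. This shows that $\phi/w_{\rm id}-\phi^\circ/w^\circ_{\rm id}$ and its $u$-derivatives of order at most $d+1$ are uniformly $O(\eta)$. By \eqref{twin},
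\[
\langle\phi/w_{\rm id},H-H'\rangle=\langle\phi/w_{\rm id},H\rangle=\mu_1(\chi_0)\{P_{11}'(u)-P_{10}(u)\}\T(\theta_1'-\theta_1),
\]
where $P(u)$ denotes the mean of $P$. Together with \eqref{radon} and \eqref{close}, this proves \eqref{quad} for $a=P_{11}(u)-P_{10}(u)$.

The vectors $a$ for which \eqref{quad} can be achieved form a linear subspace of $\R^d$, which is closed. Shrinking the supports of the $\chi_j$ shows that it contains $v_1-v_0$. Since $\nu$ gives no mass to hyperplanes, $\bv$ can be chosen with $v_1-v_0$ outside any given proper subspace. So \eqref{quad} holds for all $a$.

\smallskip\noindent\textbf{Step 3. The limit distribution.} The proofs of \eqref{ep} and Theorem \ref{t2} apply with the population $H$, since the covariate sampling error is $O_p(n^{-1/2})$ by the same VC bound. With probability tending to one, therefore, $\widehat K=K$, the truth belongs to $\mathcal N$, and every member of $\mathcal N$ has $\eta\le2n^{-2/5}$.

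Put $h^\circ(u,y)=\int_y^\infty\phi_a(u,t)\,dt$, so that $H'[h^\circ]=\langle\phi_a,H'\rangle$. By \eqref{quad}, the pair $(a\T\theta_1-H[h^\circ],h^\circ)$ satisfies \eqref{bias} for large $n$. Hence, with probability tending to one,
\[
\sup|\widehat h|\le\sup|h^\circ|+1,\qquad |a\T\theta_1-\widehat c-H[\widehat h]|\le n^{-3/4}.
\]

Condition on the first half, so that $h=\widehat h$ is a fixed bounded function. The Kaplan--Meier estimator has the expansion (Gill and Johansen, 1990)
\[
\frac{S(y-)}{\widehat S(y-)}-1=\frac1{n_2}\sum_j\int_{(-\infty,y)}\frac{dM_j(s)}{\PP(Y^*>s)}+o_p(n^{-1/2})\quad\text{uniformly in }y<\tau,
\]
where $M_j(t)=I(Y_j^*\le t,\Delta_j=0)-\int_{(-\infty,t]}I(\log C_j\ge s,\,Y_j>s)\,d\Lambda(s)$. Substituting it into $\widetilde\vartheta$ gives a V-statistic with a bounded kernel. Its Hoeffding projection yields $\widetilde\vartheta-a\T\theta_1=n_2^{-1}\sum_i\zeta_i+o_p(n^{-1/2})$, where
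\begin{equation}\label{infl}
\zeta_i=\frac{\Delta_ih(u_i,Y_i^*)}{S(Y_i^*-)}-H[h]+\int_{(-\infty,\tau)}\frac{\EE\{h(u,Y)I(Y>s)\}}{\PP(Y^*>s)}\,dM_i(s).
\end{equation}
The integral is absent when there is no censoring. The bound on the remainder depends on $h$ only through $\sup|h|$.

Let $\widehat\sigma^2$ be the sample variance of the $\zeta_i$ after $S$, $\Lambda$, $\PP(Y^*>s)$ and the expectations are replaced by their empirical or weighted versions from the second half. These versions converge uniformly in $s<\tau$, and all the functions involved have uniformly bounded variation. So $\widehat\sigma^2-\operatorname{var}(\zeta_i)\to0$ in probability. The $\zeta_i$ are conditionally i.i.d., centred and uniformly bounded, and the Lindeberg central limit theorem completes the proof. \qed

\end{document}
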